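\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nuc}[1]{\|#1\|_*}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\tv}{d_{\rm TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Discarding (most) of a set of quadratic equalities:\\
Linear-size subsystems for robust recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

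\begin{abstract}
We show that every system of quadratic equalities $x^TQ_ix=b_i$,
$i=1,\dots,m$, in $n$ unknowns has a weighted subsystem of
$O(n/\epsilon^2)$ equalities that reproduces
$\frac1m\sum_i|\ip{Q_i}{X}|$, for all symmetric matrices $X$ at once, to
within the additive error $\epsilon L\nuc{X}$. Here $L$ is the maximum of
that average over the nuclear norm ball. The matrices $Q_i$ are arbitrary:
they need not be random, semidefinite, or of low rank. The size is optimal
for $\sqrt{2/n}\le\epsilon\le1/2$. It follows that every stable system of
bounded condition number contains a stable weighted subsystem of $O(n)$
equalities, on which the prox-linear method converges quadratically from a
good initializer. It also follows that $O(n/\epsilon^2)$ outcomes suffice to
match, to additive error $\epsilon$, how well any finite quantum measurement
on $\C^n$ distinguishes each pair of states. The proof rests on a contraction
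principle for signs, which gives a Kadison--Singer theorem for absolute
values of matrix measurements. These are existence results; we do not give an
efficient procedure for finding the subsystem.
\end{abstract}

\section{Introduction}

Suppose we are given symmetric matrices $Q_1,\dots,Q_m\in\R^{n\times n}$ and
scalars $b_1,\dots,b_m$, and we seek $x\in\R^n$ satisfying $x^TQ_ix=b_i$ for
most $i$. Phase retrieval is the case $Q_i=a_ia_i^T$. Detector blur gives
semidefinite matrices of higher rank, and bilinear problems such as blind
deconvolution give indefinite ones. For phase retrieval, Duchi and
Ruan~\cite{DR} propose minimizing the exact penalty
\begin{equation}\label{eq:f}
 f(x)=\frac1m\sum_{i=1}^m|x^TQ_ix-b_i|
\end{equation}
by the prox-linear method. In the absence of outliers, their convergence
analysis sees the measurements through only two numbers,
\begin{equation}\label{eq:constants}
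 L=\sup_{\|x\|=1}\frac1m\sum_{i=1}^m|x^TQ_ix|
 \qquad\text{and}\qquad
 \lambda=\inf_{x\ne\pm y}
 \frac{\frac1m\sum_{i=1}^m|x^TQ_ix-y^TQ_iy|}{\|x-y\|\,\|x+y\|}.
\end{equation}
The system is \emph{stable} if $\lambda>0$, and we call $L/\lambda$ its
condition number. The method converges quadratically once the relative error
is a small multiple of $\lambda/L$. Distributional assumptions are then used
to show that $O(n)$ random measurements have bounded condition number, and to
build an initializer.

We ask whether the count $O(n)$ really depends on such assumptions. If an
instrument offers a large, well-conditioned collection of measurements, do
$O(n)$ of them always suffice? Random sampling cannot settle this. Let $a$ be
a uniform sign vector with probability $\frac12$, and otherwise let
$a=\sqrt n\,e_j$ for a uniform $j$. The measurements $aa^T$ have $L=1$ and
$\lambda$ bounded below by a constant: the sign vectors detect the
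off-diagonal part of $xx^T-yy^T$, and the coordinate vectors detect its
diagonal. Yet a sample that omits both $\sqrt n\,e_j$ and $\sqrt n\,e_l$
confuses the signals $e_j$ and $e_l$, so order $n\log n$ independent draws
are necessary.

We show that the answer is yes for every system of quadratic equalities. Our
main result (Theorem~\ref{thm:main}) gives weights $w_i\ge0$, of which
$O(n/\epsilon^2)$ are nonzero, such that
\begin{equation}\label{eq:main}
 \Big|\sum_{i=1}^m w_i|\ip{Q_i}{X}|-\frac1m\sum_{i=1}^m|\ip{Q_i}{X}|\Big|
 \le\epsilon L\nuc{X}\qquad\text{for all symmetric }X.
\end{equation}
Because $\nuc{xx^T-yy^T}=\|x-y\|\|x+y\|$, each constant
in~\eqref{eq:constants} changes by at most $\epsilon L$. The matrix $X$
in~\eqref{eq:main} ranges over a space of dimension $n(n+1)/2$, so the same
subsystem also serves for low-rank problems and semidefinite relaxations.

\subsection{Related work and approaches to sparsification}

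Stability from linearly many random measurements is known for sub-Gaussian
vectors~\cite{EM}, under small-ball conditions~\cite{DR}, and for certain
heavy-tailed ensembles~\cite{HL}. Two-sided $\ell_1$ bounds on low-rank
matrices are the usual hypothesis for robust low-rank recovery, and they too
have been verified one random ensemble at a time~\cite{CCG,CCDDDD}. Freeman
and Ghoreishi~\cite[Problem~4.5]{FG} pose a question similar to ours for
frames, with stability measured in the $\ell_2$ norm of the amplitudes. We do
not treat that formulation.

A second line of work selects terms without distributional assumptions. When
all $Q_i$ and $X$ are positive semidefinite, the absolute values
in~\eqref{eq:main} disappear. The statement is then the spectral
sparsification theorem of Batson, Spielman and Srivastava~\cite{BSS},
extended to higher rank in~\cite{CHS}. Its unweighted counterpart is the
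Kadison--Singer theorem of Marcus, Spielman and Srivastava~\cite{MSS}; see
\cite{JSS,Kathuria} for recent higher-rank versions. These results control
$L$ but give no lower bound on $\lambda$, because $xx^T-yy^T$ is in general
indefinite.

Reis and Rothvoss~\cite{RR} recently showed that a sum of absolute values of
linear forms in $d$ variables can be sparsified to $O(d/\epsilon^2)$ terms
with relative error $\epsilon$; Dai and Kosov~\cite{DK} treat exponents
between one and two. Applied to the variable $X$, this
gives~\eqref{eq:main} with $O(n^2/\epsilon^2)$ terms, the best general bound
we know of in the literature. Aubrun and Lancien~\cite{AL} had earlier
obtained $O(\epsilon^{-2}n^2\log n)$ terms, also with relative error, for
quantum measurements. Relative error on all matrices can require order $n^2$
terms. The additive error in~\eqref{eq:main} is what recovery needs, and it
allows us to save a full factor of $n$.

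Our proof builds on three recent ideas. The first is the signing theorem of
Guo, Fang and Lu~\cite{GFL}, in the form due to Karingula and
Lovett~\cite{KL}; we also adapt the minimum--maximum rearrangement
in~\cite{KL} to a different purpose. The second, from~\cite{RR}, is to prove
a one-sided estimate and then symmetrize it. The third is the determinantal
tilt of Gaussian measure that Akbas and Sra~\cite{AS1,AS2} developed for
matrix discrepancy.

\subsection{Our contributions and outline}

Section~\ref{sec:contraction} contains our main tool, a contraction principle
for signs. It turns a certificate for balancing the linear sums
$\sum_i\sigma_it_i$ into signs that balance $\sum_i\sigma_i|t_i|$. In
Section~\ref{sec:systems} we verify its hypothesis for matrix measurements,
and we show that the equalities of any quadratic system have total influence
$O(n)$. This yields a dimension-free splitting theorem and the
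approximation~\eqref{eq:main}. Section~\ref{sec:recovery} gives the
consequences for recovery with outliers, low-rank sensing, and quantum
measurements. Section~\ref{sec:limits} shows that the size $n/\epsilon^2$ is
optimal, and that linear size fails both for cubic equalities and for the
squared loss.

\paragraph{Notation}
We write $\Sym^n$ for the real symmetric $n\times n$ matrices,
$\ip{A}{B}=\tr(A^TB)$, and $\op{\cdot}$, $\fro{\cdot}$, $\nuc{\cdot}$ for the
operator, Frobenius and nuclear norms. Vector norms are Euclidean. By the
spectral theorem, $\sum_i|x^TQ_ix|\le\|x\|^2$ holds for all $x$ if and only
if $\sum_i|\ip{Q_i}{X}|\le\nuc X$ holds for all $X\in\Sym^n$. Standard
Gaussian measure in any dimension is $\gamma$, and $\tv$ is total variation
distance. The letters $c,C$ denote positive numerical constants that may
change from line to line.

\section{A contraction principle for signs}\label{sec:contraction}

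For independent random signs, the contraction inequality~\cite{LT} bounds the
expected supremum of $\sum_i\sigma_i|t_i|$ by that of $\sum_i\sigma_it_i$.
The signs we need may be exponentially rare, so a comparison of expectations
is not enough. We work instead from the following hypothesis.

\begin{condition}\label{cond:density}
The function $h:\R^m\to\R_+$ is bounded and Lipschitz, $\int h\,d\gamma=1$,
and
\[
 \eta_i:=\int|\partial_ih|\,d\gamma\le1\qquad\text{for }i=1,\dots,m.
\]
\end{condition}

\noindent
The quantity
\[
 N(t)=\sup\{|\ip{\xi}{t}|:h(\xi)>0\}\in[0,\infty]
\]
measures how well the points in the support of $h$ balance the vector $t$.

\begin{theorem}\label{thm:contraction}
Let Condition~\ref{cond:density} hold. Then there are signs
$\sigma\in\{-1,1\}^m$ such that
\[
 \Big|\sum_{i=1}^m\sigma_i|t_i|\Big|
 \le100\,N(t)+50\sum_{i=1}^m\eta_i|t_i|
 \qquad\text{for all }t\in\R^m.
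\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:contraction}}

We use the following signing lemma.

\begin{lemma}[{Karingula and Lovett~\cite[Lemma~1.4]{KL}}]\label{lem:KL}
Let $Z$ be a random vector in $\R^d$ with finite support, and suppose that
$\tv(Z,Z+6v_i)\le\frac13$ for $i=1,\dots,m$. Then for some signs $\sigma_i$,
the point $\E Z+\sum_i\sigma_iv_i$ lies in the convex hull of the support
of $Z$.
\end{lemma}

The lemma extends to an integrable $Z$ with values in a closed convex set
$K$, provided the $v_i$ are rational and the distances are strictly below
$\frac13$. The conclusion is then $\E Z+\sum_i\sigma_iv_i\in K$. To see this,
condition $Z$ on a large ball and round it down to a fine grid containing the
vectors $6v_i$. Rounding commutes with these shifts and does not increase
total variation distance. As the ball grows and the grid is refined, some
sign vector occurs infinitely often, and we pass to the limit.

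We proceed in three steps. We first rearrange $h$ into a density on
$\R^{2m}$. We then read off a random vector that satisfies a one-sided form
of the theorem, and finally we apply the lemma to two copies of that vector.

\paragraph{Step 1: rearrangement.}
Set $h_0=h$. For $k=1,\dots,m$, we obtain $h_k$ from $h_{k-1}$ by replacing
the variable $\xi_k$ with two variables $p_k,q_k$. Suppressing the other
variables, we define
\[
 h_k(p_k,q_k)=
 \begin{cases}
  \min\{h_{k-1}(p_k),h_{k-1}(q_k)\}&\text{if }p_k\ge q_k,\\
  \max\{h_{k-1}(p_k),h_{k-1}(q_k)\}&\text{if }p_k<q_k.
 \end{cases}
\]
The two formulas agree when $p_k=q_k$, so $h_k$ is bounded and Lipschitz.
Moreover,
\begin{equation}\label{eq:swap}
 h_k(p,q)+h_k(q,p)=h_{k-1}(p)+h_{k-1}(q).
\end{equation}
Hence $h_k$ is a probability density with respect to $\gamma$, and step $k$
preserves the joint law of all variables other than $\xi_k$.

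For Lipschitz functions $u,v$ and any partial derivative $\partial$, we have
$|\partial\min\{u,v\}|+|\partial\max\{u,v\}|=|\partial u|+|\partial v|$
almost everywhere. Thus step $k$ preserves the Gaussian integral of the
absolute derivative in each of the other variables. In particular,
$\int|\partial_{\xi_k}h_{k-1}|\,d\gamma=\eta_k$. Since
$|\partial_{p_k}h_k|\le|\partial_{\xi_k}h_{k-1}(p_k)|$ almost everywhere, and
similarly for $q_k$, we conclude that
\begin{equation}\label{eq:derivs}
 \int|\partial_{p_k}h_m|\,d\gamma\le\eta_k
 \qquad\text{and}\qquad
 \int|\partial_{q_k}h_m|\,d\gamma\le\eta_k .
\end{equation}

\paragraph{Step 2: a one-sided vector.}
Let $(p,q)\in\R^m\times\R^m$ have law $h_m\,d\gamma$, and put $Y=p-q$. We
claim that
\begin{enumerate}
\item[(i)] $Y$ lies almost surely in the closed convex set
 $K=\{y:\sum_iy_i|t_i|\le2N(t)\text{ for all }t\}$;
\item[(ii)] $\E Y_k\ge-\eta_k$ for each $k$;
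\item[(iii)] $\tv(Y,Y+ue_k)\le1.15|u|$ for each $k$ and each $u\in\R$.
\end{enumerate}

For (i), fix $(p,q)$ with $h_m(p,q)>0$, and fix $t\in\R^m$. The number
\[
 \ell_k=\tfrac12(p_k+q_k)t_k+\tfrac12(p_k-q_k)|t_k|
\]
equals $\max\{p_kt_k,q_kt_k\}$ if $p_k\ge q_k$, and equals
$\min\{p_kt_k,q_kt_k\}$ otherwise. We undo the rearrangements in the order
$k=m,\dots,1$, each time choosing $\xi_k\in\{p_k,q_k\}$ so that $h_{k-1}$ is
positive. If $p_k\ge q_k$, both choices are available, and we take one with
$\xi_kt_k=\ell_k$. If $p_k<q_k$, at least one choice is available, and either
choice gives $\xi_kt_k\ge\ell_k$. We end at a point $\xi$ with $h(\xi)>0$, so
$\sum_k\ell_k\le\ip{\xi}{t}\le N(t)$. Adding this inequality to the one for
$-t$ cancels the linear terms and proves (i).

For (ii), let $\varphi$ be the standard normal density. For every $z\in\R$,
\[
 \iint_{v<z<u}(u-v)\varphi(u)\varphi(v)\,du\,dv=\varphi(z).
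\]
Writing an increment of $h_{k-1}$ as the integral of its derivative, we
obtain
\[
 D_k:=\frac12\int|p_k-q_k|\,|h_{k-1}(p_k)-h_{k-1}(q_k)|\,d\gamma
 \le\int|\partial_{\xi_k}h_{k-1}|\,d\gamma=\eta_k.
\]
The pair $(p_k,q_k)$ has the same law under $h_m$ as under $h_k$, and the
definition of $h_k$ gives $\E Y_k=-D_k$. This proves (ii).

For (iii), identity~\eqref{eq:swap} gives
\[
 \E(|p_k|+|q_k|)=2\sqrt{2/\pi}
 +\frac12\int(|p_k|-|q_k|)\big(h_{k-1}(p_k)-h_{k-1}(q_k)\big)\,d\gamma
 \le1.6+D_k\le2.6.
\]
Together with~\eqref{eq:derivs}, this shows that the derivatives in $p_k$ and
$q_k$ of the Lebesgue density of $(p,q)$ have $L^1$ norms summing to at most
$4.6$. Shifting $(p_k,q_k)$ by $(u/2,-u/2)$ therefore changes the law by at
most $4.6|u|/4$ in total variation, and it shifts $Y$ by $ue_k$.

\paragraph{Step 3: symmetrization.}
Let $Y'$ be an independent copy of $Y$. Put $Z=(Y,Y')$ and
$v_i=(e_i,-e_i)/50$. By (iii),
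$\tv(Z,Z+6v_i)\le2\cdot1.15\cdot\frac6{50}<\frac13$. The extension of
Lemma~\ref{lem:KL}, applied in $K\times K$, gives signs for which both
$\E Y+\sigma/50$ and $\E Y-\sigma/50$ belong to $K$. By (ii),
\[
 \frac1{50}\Big|\sum_i\sigma_i|t_i|\Big|
 \le2N(t)-\sum_i(\E Y_i)|t_i|\le2N(t)+\sum_i\eta_i|t_i|,
\]
which is the theorem.

\section{Systems of quadratic equalities}\label{sec:systems}

To apply Theorem~\ref{thm:contraction} with $t_i=\ip{Q_i}{X}$, we need two
ingredients. The first is a density satisfying Condition~\ref{cond:density}
on whose support $\sum_i\xi_iQ_i$ has small operator norm. The second is a
reason why most of the matrices in an arbitrary large system are small enough
for that density to be useful. We take these in turn and combine them in
Section~\ref{sec:summary}.

\subsection{A density on the operator norm ball}

The next proposition is a form of the determinantal estimates of Akbas and
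Sra~\cite{AS1,AS2}, and we claim no novelty for it. We prove the version we
need in Appendix~\ref{app:density}.

\begin{proposition}\label{prop:density}
Let $Q_1,\dots,Q_m\in\Sym^n$ satisfy $\sum_iQ_i^2\preceq\frac1{100}I$. There
is a bounded Lipschitz function $h\ge0$ with $\int h\,d\gamma=1$, vanishing
unless $\op{\sum_i\xi_iQ_i}<1$, such that
$\int|\partial_ih|\,d\gamma\le4\fro{Q_i}$ for every $i$.
\end{proposition}

\begin{corollary}\label{cor:signs}
Let $Q_1,\dots,Q_m\in\Sym^n$ and $s>0$ satisfy $\sum_iQ_i^2\preceq s^2I$ and
$\max_i\fro{Q_i}\le s$. There are signs such that, for all $X\in\Sym^n$,
\[
 \Big|\sum_i\sigma_i|\ip{Q_i}{X}|\Big|
 \le1000\,s\nuc X+\frac{20}s\sum_i\fro{Q_i}\,|\ip{Q_i}{X}|.
\]
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:density} to the matrices $Q_i/(10s)$.
Condition~\ref{cond:density} holds with $\eta_i\le0.4\fro{Q_i}/s$. If
$t_i=\ip{Q_i}{X}$, then $\ip\xi t=\ip{\sum_i\xi_iQ_i}{X}$, so
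$N(t)\le10s\nuc X$. Now use Theorem~\ref{thm:contraction}.
\end{proof}

\subsection{Influence}

For semidefinite systems, the trace of $Q_i$ measures its influence, and the
traces sum to at most $n$ after normalization. This does not extend to
indefinite systems by splitting into positive and negative parts. For
example, a symmetric Gaussian matrix $Q$ has $\E|x^TQx|\asymp\|x\|^2$ but
$\E\nuc Q\asymp n^{3/2}$. The following lemma provides a substitute that
works for every system.

\begin{lemma}\label{lem:influence}
Let $Q_1,\dots,Q_m\in\Sym^n$ be nonzero, with $\sum_i|x^TQ_ix|\le\|x\|^2$ for
all $x$. There is a positive probability vector $\theta$ such that
\[
 \sum_i\frac{Q_i^2}{\theta_i}\preceq5nI
 \qquad\text{and}\qquad \fro{Q_i}\le5n\,\theta_i\quad\text{for all }i.
\]
\end{lemma}
\begin{proof}
For $\rho\succeq0$, define $\Phi(\rho)=\sum_i\tr(\rho Q_i^2)^{1/2}$. Let
$u\sim\mathsf N(0,\rho)$ and $v\sim\mathsf N(0,I)$ be independent. A centered
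Gaussian vector $g$ satisfies $\E\|g\|\ge(\frac2\pi\E\|g\|^2)^{1/2}$, by
Jensen's inequality applied to the absolute values of its principal
coordinates. Hence
$\E|u^TQ_iv|=\sqrt{2/\pi}\,\E\|Q_iu\|\ge\frac2\pi\tr(\rho Q_i^2)^{1/2}$.
The hypothesis, applied to $X=\frac12(uv^T+vu^T)$, gives
$\sum_i|u^TQ_iv|\le\|u\|\|v\|$. Taking expectations,
\begin{equation}\label{eq:Phi}
 \Phi(\rho)\le\frac\pi2\sqrt{n\tr\rho}.
\end{equation}

Now let $\rho$ maximize the concave function $\Phi$ subject to $\rho\succeq0$
and $\tr\rho=1$, and put $c_i=\tr(\rho Q_i^2)^{1/2}$. Each $c_i$ is positive.
Otherwise, a step of size $\tau$ toward $I/n$ would gain order $\sqrt\tau$ in
one term and lose only $O(\tau)$ in the rest. First-order optimality then
reads $\sum_iQ_i^2/c_i\preceq\Phi(\rho)I$. Set
\[
 \theta_i=\frac{c_i}{2\Phi(\rho)}+\frac{\fro{Q_i}}{2\Phi(I)}.
\]
These numbers sum to one. By~\eqref{eq:Phi}, we have
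$\sum_iQ_i^2/\theta_i\preceq2\Phi(\rho)^2I\preceq\frac{\pi^2}2nI$ and
$\fro{Q_i}\le2\Phi(I)\theta_i\le\pi n\theta_i$.
\end{proof}

The lemma already gives a simple randomized scheme. Draw $k$ indices
independently from $\theta$, and give a draw of $i$ the weight
$1/(k\theta_i)$. Symmetrization, contraction~\cite{LT} and the matrix
Bernstein inequality~\cite{Tropp} bound the expected maximal error on the
nuclear norm ball by $C(\sqrt{n\log(2n)/k}+n\log(2n)/k)$. The role of
Corollary~\ref{cor:signs} is to remove the logarithm.

\subsection{Summary and sparsification guarantees}\label{sec:summary}

Our first guarantee needs no weights. It applies when no single equality is
influential.

\begin{theorem}\label{thm:split}
Let $0<\delta\le1$, and let $Q_1,\dots,Q_m\in\Sym^n$ satisfy
\[
 \sum_i|x^TQ_ix|\le\|x\|^2\ \text{ for all }x,\qquad
 \sum_iQ_i^2\preceq\delta I,\qquad \max_i\fro{Q_i}\le\delta.
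\]
Then there are signs such that
\begin{equation}\label{eq:split}
 \Big|\sum_i\sigma_i|\ip{Q_i}{X}|\Big|\le C\sqrt\delta\,\nuc X
 \qquad\text{for all }X\in\Sym^n.
\end{equation}
Moreover, if $M$ is a power of two with $M\delta\le c$, the indices can be
partitioned into $M$ sets, each of which, $J$, satisfies
\[
 \Big|M\sum_{i\in J}|\ip{Q_i}{X}|-\sum_{i=1}^m|\ip{Q_i}{X}|\Big|
 \le C\sqrt{M\delta}\,\nuc X\qquad\text{for all }X\in\Sym^n.
\]
\end{theorem}

The hypotheses hold for $Q_i=a_ia_i^T$ when $\sum_ia_ia_i^T\preceq I$ and
$\|a_i\|^2\le\delta$. In that case, restricting~\eqref{eq:split} to $X=xx^T$
gives the Kadison--Singer theorem~\cite{MSS} up to the value of the constant.

\begin{proof}
Inequality~\eqref{eq:split} is Corollary~\ref{cor:signs} with
$s=\sqrt\delta$. For the partition, we halve repeatedly and keep track of the
squares as well. Put $P_i=\diag(Q_i,Q_i^2/\delta)$. Then
\[
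 \sum_i|\ip{P_i}{Y}|\le\nuc Y\ \text{ for }Y\in\Sym^{2n},\qquad
 \fro{P_i}\le2\delta,\qquad P_i^2\preceq\diag(Q_i^2,Q_i^2).
\]
Suppose that a set $J$ at depth $j$ satisfies
$2^j\sum_{i\in J}|\ip{P_i}{Y}|\le2\nuc Y$ for all $Y$. The second block shows
that $\sum_{i\in J}Q_i^2\preceq2^{1-j}\delta I$. The matrices $2^{j-1}P_i$,
$i\in J$, therefore satisfy the hypotheses with $2^j\delta$ in place of
$\delta$. Split $J$ according to the signs in~\eqref{eq:split}. The sum over
either half, multiplied by $2^{j+1}$, differs from the sum over $J$,
multiplied by $2^j$, by at most $C\sqrt{2^j\delta}\nuc Y$. Over all depths
these errors total at most $C\sqrt{M\delta}\nuc Y$. For small $c$ this is at
most $\nuc Y$, which maintains the supposition.
\end{proof}

Once we allow weights, no hypothesis is needed.

\begin{theorem}\label{thm:main}
Let $Q_1,\dots,Q_m\in\Sym^n$ be arbitrary, and let $L$ be as
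in~\eqref{eq:constants}. For every integer $k$ with $Cn\le k\le m$, there is
a probability vector $w\in\R^m$ with at most $k$ nonzero entries, each at
most $32/k$, such that
\[
 \Big|\sum_{i=1}^mw_i|\ip{Q_i}{X}|-\frac1m\sum_{i=1}^m|\ip{Q_i}{X}|\Big|
 \le CL\sqrt{\frac nk}\,\nuc X\qquad\text{for all }X\in\Sym^n.
\]
In particular, for each $\epsilon\in(0,1]$, some probability vector with at
most $Cn/\epsilon^2$ nonzero entries satisfies~\eqref{eq:main}.
\end{theorem}

\begin{proof}
We may assume $L>0$. Put $P_i=\diag(Q_i/L,1)\in\Sym^{n+1}$, and for $w\ge0$
let $F_w(Y)=\sum_iw_i|\ip{P_i}{Y}|$. We start from $w_i=1/m$, for which
$F_w(Y)\le\nuc Y$. We maintain the bound $F_w(Y)\le2\nuc Y$, which implies
$\sum_iw_i\le2$.

Suppose the support of $w$ has size $\ell>k$. Apply
Lemma~\ref{lem:influence} to the matrices $w_iP_i/2$ on that support. Let $J$
be the set of indices in the support with $\theta_i\le4/\ell$ and
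$w_i\le8/\ell$. Markov's inequality gives $|J|\ge\ell/2$. The matrices
$w_iP_i/2$, $i\in J$, satisfy the hypotheses of Theorem~\ref{thm:split} with
$\delta=20(n+1)/\ell\le1$. Take the signs from~\eqref{eq:split}, negated if
necessary so that at least half are $-1$, and replace $w_i$ by
$(1+\sigma_i)w_i$ for $i\in J$. The new support has size at most $3\ell/4$,
every modified weight is at most $16/k$, and $F_w(Y)$ changes by at most
$C\sqrt{n/\ell}\nuc Y$.

Repeat until the support has size at most $k$. The successive values of
$\ell$ decrease geometrically and exceed $k$. The total change in $F_w(Y)$ is
thus at most $\epsilon_0\nuc Y$, where $\epsilon_0=C\sqrt{n/k}$. If $k/n$ is
a large enough constant, then $\epsilon_0\le\frac12$, so the bound on $F_w$
holds throughout. Taking $Y=\diag(0,1)$ gives $|\sum_iw_i-1|\le\epsilon_0$.
Normalizing $w$ therefore at most doubles its entries and changes $F_w(Y)$ by
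at most $4\epsilon_0\nuc Y$. Finally, take $Y=\diag(X,0)$. For the last
assertion, choose $k$ of order $n/\epsilon^2$, keeping the uniform weights if
$k>m$.
\end{proof}

Theorem~\ref{thm:main} also holds for complex Hermitian matrices and for real
rectangular ones. In the first case, replace $A+\mathrm iB$ by
$\left[\begin{smallmatrix}A&-B\\B&A\end{smallmatrix}\right]$. In the second,
replace an $n_1\times n_2$ matrix $A$ by
$\left[\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right]$, with
$n=n_1+n_2$. Both maps double inner products and nuclear norms. Both preserve
$L$, understood as the maximum of $\frac1m\sum_i|\ip{Q_i}{X}|$ over
$\nuc X\le1$.

\section{Recovery from a subsystem}\label{sec:recovery}

We will use the following form of Theorem~\ref{thm:main}, which allows
offsets. Fix $r\in\R^m$ and let $\bar r=\frac1m\sum_i|r_i|$. If $\bar r>0$,
the matrices $\diag(Q_i,Lr_i/\bar r)$ have the same constant $L$ as the
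$Q_i$. Hence, for any $r$, there is a probability vector $w$ with at most
$Cn/\epsilon^2$ nonzero entries such that
\begin{equation}\label{eq:offset}
 \Big|\sum_i\big(w_i-\tfrac1m\big)\,|\ip{Q_i}{X}-\tau r_i|\Big|
 \le\epsilon\big(L\nuc X+|\tau|\bar r\big)
 \qquad\text{for all }X\in\Sym^n,\ \tau\in\R.
\end{equation}
Throughout this section we assume $L>0$ and $\epsilon\in(0,1]$, and we write
$f_w(x)=\sum_iw_i|x^TQ_ix-b_i|$.

\subsection{Stability with outliers}

For a probability vector $w$ and $p\in[0,1]$, define
\[
 \Gamma_w(X,p)=\sum_iw_i|\ip{Q_i}{X}|
 -2\max\Big\{\sum_iu_i|\ip{Q_i}{X}|:0\le u_i\le w_i,\ \sum_iu_i\le p\Big\},
\]
and let $\Gamma$ denote this quantity for uniform weights. If
$b_i=\ip{Q_i}{X_\star}$ outside a set of weight at most $p$, the triangle
inequality gives
\begin{equation}\label{eq:growth}
 \sum_iw_i|\ip{Q_i}{X}-b_i|-\sum_iw_i|\ip{Q_i}{X_\star}-b_i|
 \ge\Gamma_w(X-X_\star,p).
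\end{equation}
We call the full system \emph{$(\alpha,p)$-stable at $x_\star$} if
$\Gamma(X-x_\star x_\star^T,p)\ge\alpha\nuc{X-x_\star x_\star^T}$ for every
$X=xx^T$. A system with constant $\lambda$ in~\eqref{eq:constants} is
$(\lambda,0)$-stable at every signal.

\begin{corollary}\label{cor:recovery}
There is a probability vector $w$ with at most $Cn/\epsilon^2$ nonzero
entries, depending only on $\epsilon$ and the $Q_i$, such that
\begin{equation}\label{eq:profile}
 \Gamma_w\big(X,(p-\epsilon)_+\big)\ge\Gamma(X,p)-3\epsilon L\nuc X
 \qquad\text{for all }X\in\Sym^n,\ p\in[0,1].
\end{equation}
Suppose the full system is $(\alpha,p)$-stable at $x_\star\ne0$ with
$\alpha\ge6\epsilon L$, and that $b_i=x_\star^TQ_ix_\star$ outside an
arbitrary set of $w$-weight at most $(p-\epsilon)_+$. If
$\dist(x_0,\{\pm x_\star\})\le\frac\alpha{16L}\|x_\star\|$, then the
prox-linear iterates
\[
 x_{j+1}=\argmin_x\Big\{\sum_iw_i\big|x_j^TQ_ix_j+2x_j^TQ_i(x-x_j)-b_i\big|
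 +2L\|x-x_j\|^2\Big\}
\]
satisfy $\dist(x_j,\{\pm x_\star\})\le2^{-2^j}\|x_\star\|$ for all $j$.
\end{corollary}

\begin{proof}
Take $w$ from~\eqref{eq:offset} with all $r_i=1$, and write
$t_i=\ip{Q_i}{X}$. For $p<\epsilon$, inequality~\eqref{eq:profile} follows
from the case $\tau=0$. For $p\ge\epsilon$, linear programming duality
expresses the maximum in $\Gamma_w(X,p)$ as
$\min_{\tau\ge0}\{p\tau+\sum_iw_i(|t_i|-\tau)_+\}$. For $\tau\ge0$ we have
$(|t|-\tau)_+=\frac12|t-\tau|+\frac12|t+\tau|-\tau$, so~\eqref{eq:offset}
yields
\[
 (p-\epsilon)\tau+\sum_iw_i(|t_i|-\tau)_+
 \le p\tau+\frac1m\sum_i(|t_i|-\tau)_++\epsilon L\nuc X.
\]
Minimizing over $\tau$ proves~\eqref{eq:profile}.

By~\eqref{eq:growth} and~\eqref{eq:profile},
\[
 f_w(x)-f_w(x_\star)\ge\frac\alpha2\|x-x_\star\|\|x+x_\star\|
 \ge\frac\alpha2\|x_\star\|\dist(x,\{\pm x_\star\}).
\]
The linearized objective at $x_j$ differs from $f_w(x)$ by at most
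$\sum_iw_i|(x-x_j)^TQ_i(x-x_j)|\le2L\|x-x_j\|^2$. These are the two
conditions of~\cite[Theorem~1]{DR}, whose argument we recall. Comparing
$x_{j+1}$ with $\pm x_\star$ in the subproblem gives
$f_w(x_{j+1})\le f_w(x_\star)+4L\dist(x_j,\{\pm x_\star\})^2$. The relative
errors $d_j=\dist(x_j,\{\pm x_\star\})/\|x_\star\|$ thus obey
$d_{j+1}\le(8L/\alpha)d_j^2$. Since $\alpha\le L$, the claim follows.
\end{proof}

Outliers here are measured by weight. The cap $w_i\le32/k$ in
Theorem~\ref{thm:main} converts this to a count: a subsystem of size at most
$k$ tolerates any $(p-\epsilon)_+k/32$ corrupted equalities.

The convergence guarantee is local. Suppose, however, that the inequality
defining $(\alpha,p)$-stability holds for all $X\succeq0$. Then
\eqref{eq:growth} and~\eqref{eq:profile} show that $x_\star x_\star^T$ is the
unique minimizer of the convex function $\sum_iw_i|\ip{Q_i}{X}-b_i|$ over
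$X\succeq0$. In that case the same subsystem gives exact recovery without an
initializer.

\subsection{Relative error guarantees}

If the weights may depend on the data, then for a stable system we can
approximate the entire non-convex objective. No model for $b$ is required.

\begin{corollary}\label{cor:coreset}
Suppose $\lambda>0$ in~\eqref{eq:constants}. For every $b\in\R^m$, there is a
probability vector $w$ with at most $Cn(L/\lambda)^2/\epsilon^2$ nonzero
entries such that
\[
 (1-\epsilon)f(x)\le f_w(x)\le(1+\epsilon)f(x)\qquad\text{for all }x\in\R^n.
\]
\end{corollary}
\begin{proof}
Stability makes $f$ coercive, so it has a minimizer $y$. Put
$r_i=b_i-y^TQ_iy$, so that $\bar r=f(y)$. For $X=xx^T-yy^T$ we have
$\lambda\nuc X\le f(x)+f(y)\le2f(x)$. Hence
$L\nuc X+\bar r\le3(L/\lambda)f(x)$. Apply~\eqref{eq:offset} with $\tau=1$
and accuracy $\epsilon\lambda/(3L)$.
\end{proof}

Because the dependence on $\epsilon$ in Theorem~\ref{thm:main} is exactly
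quadratic, we also obtain the right dependence on rank.

\begin{corollary}\label{cor:rank}
Suppose $\frac1m\sum_i|\ip{Q_i}{X}|\ge\alpha\fro X$ for all $X\in\Sym^n$ of
rank at most $r$, where $\alpha>0$ and $r\ge1$. Then a weighted subsystem of
at most $Cnr(L/\alpha)^2/\epsilon^2$ measurements reproduces
$\frac1m\sum_i|\ip{Q_i}{X}|$ to within a factor $1\pm\epsilon$ for all such
$X$.
\end{corollary}
\begin{proof}
Use~\eqref{eq:main} with accuracy $\epsilon\alpha/(L\sqrt r)$, together with
$\nuc X\le\sqrt r\fro X$.
\end{proof}

Thus every ensemble with the $\ell_1$ restricted isometry property at rank
$r$, with bounded ratio of constants, contains a weighted subsystem of
$O(nr)$ measurements that has the same property. For $2\le r\le n$ this order
is necessary. The symmetric matrices supported on the first
$\lfloor r/2\rfloor$ rows and columns have rank at most $r$, and they form a
linear space of dimension at least $cnr$.

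\subsection{Quantum measurements}

A finite measurement on $\C^n$ is a family $E_1,\dots,E_m\succeq0$ with
$\sum_iE_i=I$. On a state $\rho$ it returns outcome $i$ with probability
$\tr(E_i\rho)$. Its power to distinguish two states is the total variation
distance between their outcome distributions.

\begin{corollary}\label{cor:povm}
For every finite measurement $(E_i)$ on $\C^n$, there is a measurement
$(E_i')$ with at most $Cn/\epsilon^2$ outcomes such that, for all states
$\rho$ and $\rho'$, pure or mixed,
\[
 \Big|\sum_i|\tr(E_i'(\rho-\rho'))|-\sum_i|\tr(E_i(\rho-\rho'))|\Big|
 \le\epsilon.
\]
\end{corollary}
\begin{proof}
Apply the Hermitian form of~\eqref{eq:main} to $Q_i=mE_i$, for which $L=1$,
with accuracy $\epsilon'=c\epsilon$. Testing on $X=xx^*$ shows that
$\Sigma=\sum_iw_iQ_i$ satisfies $\op{\Sigma-I}\le\epsilon'$. The matrices
$E_i'=w_i\Sigma^{-1/2}Q_i\Sigma^{-1/2}$ therefore form a measurement. Let
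$X=\rho-\rho'$ and $X'=\Sigma^{-1/2}X\Sigma^{-1/2}$. Then
$\tr(E_i'X)=w_i\tr(Q_iX')$ and $\nuc{X'-X}\le C\epsilon'$.
Applying~\eqref{eq:main} to $X'$ gives the result.
\end{proof}

\section{Limits of the guarantee}\label{sec:limits}

Theorem~\ref{thm:main} uses both features of the objective~\eqref{eq:f}: the
equalities are quadratic, and the penalty is the $\ell_1$ norm. The following
proposition, proved in Appendix~\ref{app:limits}, shows that linear size can
fail if either is changed, and that the rate is sharp.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[(a)] For even $n$, there is a quadratic system for which any
 nonnegative weights satisfying~\eqref{eq:main}, with
 $\sqrt{2/n}\le\epsilon\le\frac12$, have at least $n/(72\epsilon^2)$ nonzero
 entries.
\item[(b)] For even $n$, there are cubic forms $g_i$ on $\R^n$ with
 $\max_{\|x\|=1}\sum_i|g_i(x)|=1$ and the following property. Any fewer than
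 $n^2/8$ of them vanish at a common unit vector $x$ for which
 $\sum_i|g_i(x)|\ge1/\sqrt2$.
\item[(c)] For $n=2^d$, there are Hermitian matrices with
 $\sum_i\tr(Q_iX)^2=\fro X^2$ for all Hermitian $X$, such that any fewer than
 $(n+1)\log_2n$ of them give identical measurements on some pair of
 orthogonal unit vectors.
\end{enumerate}
\end{proposition}

Part (c) is a version of a known stabilizer-state obstruction for Pauli
measurements; see Gross~\cite{Gross}. It shows that a system can be perfectly
conditioned for least squares and still have no injective subsystem of linear
size.

Our proof of Theorem~\ref{thm:contraction} does not give an efficient
algorithm. The sampling scheme after Lemma~\ref{lem:influence} requires only
a concave maximization, but it loses a factor $\log n$. We do not know
whether the subsystem of Theorem~\ref{thm:main} can be found in polynomial
time.

\appendix

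\section{Proof of Proposition~\ref{prop:density}}\label{app:density}

Replace each $Q_i$ by $\diag(Q_i,-Q_i)$. This preserves the hypothesis and
the operator norm of $G(\xi)=\sum_i\xi_iQ_i$, doubles $\fro{Q_i}^2$, and
makes the spectrum of $G$ symmetric. It now suffices to prove the bound
$\int|\partial_ih|\,d\gamma\le\sqrt6\fro{Q_i}$ for the new matrices.

Put $S=I-G$. On the convex set $\Omega=\{S\succ0\}=\{\op G<1\}$, define
\[
 R=S^{-1},\qquad V=-3\log\det S\ge0,\qquad U=\tfrac12\|\xi\|^2+V.
\]
Then $\partial_iR=RQ_iR$ and $\partial_i\partial_jV=3\tr(RQ_iRQ_j)$. Let $h$
be the multiple of $(\det S)^3\mathbf 1_\Omega$ with $\int h\,d\gamma=1$. The
determinant vanishes on $\partial\Omega$, and $G$ is bounded on $\Omega$.
Hence $h$ is $C^2$ on $\R^m$, and it is bounded together with its first two
derivatives.

In this appendix, $\E$ denotes expectation under $h\,d\gamma$. This law is
even and $V$ is convex, so the Brascamp--Lieb variance inequality~\cite{BL}
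gives
\begin{equation}\label{eq:cov}
 \E\xi=0,\qquad\E\xi\xi^T\preceq I.
\end{equation}
We identify $R\otimes R$ with the map $Z\mapsto RZR$ on square matrices, and
we write $\|Z\|_R^2=\tr(Z^TRZR)$.

\subsection{A weighted Poincar\'e inequality}

The next lemma is an instance of the Brascamp--Lieb inequality with matrix
weights~\cite{Raufi,CE}. We give a direct proof, because the weight
degenerates on $\partial\Omega$.

\begin{lemma}\label{lem:poincare}
For every matrix-valued polynomial $F(\xi)$,
\[
 \min_Z\E\|F-Z\|_R^2\le\sum_i\E\|\partial_iF\|_R^2,
\]
where the minimum is over constant matrices $Z$.
\end{lemma}

\begin{proof}
Let $W=e^{-U}R\otimes R$. For $\tau>0$, the set $D=\{U<\tau\}$ is bounded and
convex, has smooth boundary, and has closure inside $\Omega$. It suffices to
prove the inequality on $D$. Indeed, the minimum over $Z$ is a continuous
function of $\int_DW\succ0$, $\int_DWF$ and $\int_D\ip{WF}{F}$, and these
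converge as $\tau\to\infty$.

Consider the form $\sum_i\int_D\ip{W\partial_iu}{\partial_iu}$ on $H^1(D)$,
relative to the squared norm $\int_D\ip{Wu}{u}$. It has discrete spectrum,
and its kernel consists of the constants. We must show that every nonzero
eigenvalue $\mu$ is at least one. An eigenfunction $u$ solves
\[
 \sum_i(\partial_i+A_i)\partial_iu=-\mu u\ \text{ in }D,
 \qquad\partial_\nu u=0\ \text{ on }\partial D,
\]
where $\nu$ is the outer normal and
\[
 A_i=W^{-1}\partial_iW=-\partial_iU+Q_iR\otimes I+I\otimes Q_iR.
\]
The principal part is the Laplacian in each component, so Neumann regularity
makes $u$ smooth up to the boundary. Write $u_i=\partial_iu$ and
$u_{ij}=\partial_i\partial_ju$. Differentiate the equation in $\xi_j$, pair
it with $Wu_j$, sum over $j$, and integrate by parts. This gives
\begin{equation}\label{eq:bochner}
 \mu\sum_j\int_D\ip{Wu_j}{u_j}
 =\sum_{i,j}\int_D\ip{Wu_{ij}}{u_{ij}}
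 -\sum_{i,j}\int_{\partial D}\nu_i\ip{Wu_{ij}}{u_j}
 -\sum_{i,j}\int_D\ip{W(\partial_jA_i)u_i}{u_j}.
\end{equation}
The first term on the right is nonnegative. For the second, note that each
component $u^a$ has gradient tangent to $\partial D$. Differentiating
$\partial_\nu u^a=0$ along $\nabla u^b$ shows that
\[
 -\sum_{i,j}\nu_i\ip{Wu_{ij}}{u_j}
 =\sum_{a,b}W_{ab}\,\mathrm{II}(\nabla u^a,\nabla u^b)\ge0,
\]
because both $W$ and the second fundamental form $\mathrm{II}$ are positive
semidefinite.

For the third term, put $B_i=R^{1/2}Q_iR^{1/2}$ and $y_i=W^{1/2}u_i$. Its
integrand, including the minus sign, equals
\[
 \sum_i\fro{y_i}^2+3\sum_{i,j}\tr(B_iB_j)\ip{y_i}{y_j}
 -\sum_{i,j}\ip{(B_iB_j\otimes I+I\otimes B_iB_j)y_i}{y_j}.
\]
Define the array $T_{abcd}=\sum_i(B_i)_{ab}(y_i)_{cd}$, with Euclidean norm
$\|T\|$. Then $\sum_{i,j}\tr(B_iB_j)\ip{y_i}{y_j}=\|T\|^2$. By the
Cauchy--Schwarz inequality,
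\[
 \sum_{i,j}\ip{(B_iB_j\otimes I)y_i}{y_j}
 =\sum_{a,b,c,d}T_{abcd}T_{bcad}\le\|T\|^2,
\]
and the same bound holds with $I\otimes B_iB_j$. The integrand is therefore
at least $\sum_i\fro{y_i}^2=\sum_i\ip{Wu_i}{u_i}$.
Identity~\eqref{eq:bochner} now gives $\mu\ge1$.
\end{proof}

\subsection{Bounding the derivatives}

Let $\mathcal M=\E[R\otimes R]$ and $\beta=\op{\mathcal M}$. We first show
that $\beta<2$. Let $H$ be a top eigenvector of $\mathcal M$ with
$\fro H=1$, and apply Lemma~\ref{lem:poincare} to $F=SHS$. Since $RFR=H$, the
left side of that lemma is
\[
 \E\tr(H^TSHS)-\ip{H}{\mathcal M^{-1}H}=1+\E\ip{GH}{HG}-\frac1\beta .
\]
By~\eqref{eq:cov}, $\E\fro{GH}^2\le\sum_i\fro{Q_iH}^2\le0.01$, and the same
holds for $HG$. The left side is thus at least $0.99-1/\beta$.

For the right side, $\partial_iF=-Q_iHS-SHQ_i$. Because $S\preceq2I$, we have
$S\preceq4R$. Hence $\|Q_iHS\|_R^2\le4\|Q_iH\|_R^2$ and
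$\|SHQ_i\|_R^2\le4\|HQ_i\|_R^2$, so
\[
 \sum_i\E\|\partial_iF\|_R^2
 \le8\beta\sum_i\big(\fro{Q_iH}^2+\fro{HQ_i}^2\big)\le0.16\,\beta.
\]
We have shown that $0.99-1/\beta\le0.16\beta$, which rules out $\beta=2$. The
argument applies equally to the matrices $zQ_i$ for every $z\in[0,1]$. The
corresponding value $\beta(z)$ is continuous by dominated convergence, since
$(\det S)^3(R\otimes R)\mathbf 1_\Omega$ is a bounded continuous function of
$G$. As $\beta(0)=1$, it follows that $\beta(1)<2$.

Finally, Gaussian integration by parts and~\eqref{eq:cov} give
\[
 \E\big[(\partial_iV)^2-\partial_i^2V\big]
 =\int\partial_i^2h\,d\gamma=\E[\xi_i^2-1]\le0.
\]
Therefore
\[
 \Big(\int|\partial_ih|\,d\gamma\Big)^2\le\E(\partial_iV)^2
 \le3\,\E\tr(RQ_iRQ_i)=3\ip{\mathcal MQ_i}{Q_i}\le6\fro{Q_i}^2,
\]
which completes the proof.

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

In parts (a) and (b), write $n=2d$ and $x=(u,v)$ with $u,v\in\R^d$.

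\paragraph{Part (a).}
Take the $m=d^2$ quadratic forms $u_jv_l$, for which $mL=d/2$. Arrange the
numbers $mw_{jl}$ in a $d\times d$ matrix $B$, and let $J$ be the all-ones
matrix. Inequality~\eqref{eq:main} with $X=xx^T$ gives
$|u^T(B-J)v|\le\epsilon d$ for all nonnegative unit vectors $u,v$. Splitting
general vectors into positive and negative parts yields
$\op{B-J}\le2\epsilon d$. Hence
$\fro B\le d+2\epsilon d^{3/2}\le3\epsilon d^{3/2}$. Taking $u$ and $v$
constant shows that the entries of $B$ sum to at least $d^2/2$. By the
Cauchy--Schwarz inequality, the number of nonzero entries is at least
$(d^2/2)^2/\fro B^2\ge d/(36\epsilon^2)$.

\paragraph{Part (b).}
Take the $d^2$ cubic forms $u_j^2v_l$. Their absolute values sum to
$\|u\|^2\sum_l|v_l|$, whose maximum on the unit sphere is
$\frac23\sqrt{d/3}$; we divide each form by this number. If fewer than
$d^2/2$ forms are kept, then for some $j$ the set $\Lambda$ of indices $l$
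for which $u_j^2v_l$ is omitted has size at least $d/2$. Take
$u=\sqrt{2/3}\,e_j$ and $v=\mathbf 1_\Lambda/\sqrt{3|\Lambda|}$. All kept
forms vanish at this unit vector, and the full sum equals
$\sqrt{|\Lambda|/d}\ge1/\sqrt2$.

\paragraph{Part (c).}
The $n^2$ Pauli matrices, divided by $\sqrt n$, form an orthonormal basis of
the Hermitian matrices. Consider the maximal commuting classes of Pauli
matrices. Up to phases, each is a group isomorphic to $\mathbb Z_2^d$, and
each non-identity Pauli matrix belongs to a fraction $1/(n+1)$ of the
classes. If fewer than $(n+1)d$ matrices are kept, some class contains fewer
than $d$ kept matrices other than the identity. These take fewer than $n$
sign patterns on the joint eigenbasis of the class, so two basis vectors
share a pattern. A Pauli matrix outside the class anticommutes with a member
of the class, so its quadratic form vanishes on both vectors. The two vectors
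therefore agree on every kept measurement.

\begin{thebibliography}{99}

\bibitem{AS1} E.~Akbas and S.~Sra. A proof of the matrix Spencer conjecture.
Preprint, 2026.

\bibitem{AS2} E.~Akbas and S.~Sra. Boolean small-ball inequalities for
discrepancy theory. arXiv:2609.20785, 2026.

\bibitem{AL} G.~Aubrun and C.~Lancien. Zonoids and sparsification of quantum
measurements. \emph{Positivity}, 20, 2016.

\bibitem{BSS} J.~Batson, D.~Spielman, and N.~Srivastava. Twice-Ramanujan
sparsifiers. \emph{SIAM Journal on Computing}, 41(6), 2012.

\bibitem{BL} H.~Brascamp and E.~Lieb. On extensions of the Brunn--Minkowski
and Pr\'ekopa--Leindler theorems, including inequalities for log concave
functions, and with an application to the diffusion equation. \emph{Journal
of Functional Analysis}, 22, 1976.

\bibitem{CCDDDD} V.~Charisopoulos, Y.~Chen, D.~Davis, M.~D\'iaz, L.~Ding, and
D.~Drusvyatskiy. Low-rank matrix recovery with composite optimization: good
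conditioning and rapid convergence. \emph{Foundations of Computational
Mathematics}, 21, 2021.

\bibitem{CCG} Y.~Chen, Y.~Chi, and A.~Goldsmith. Exact and stable covariance
estimation from quadratic sampling via convex programming. \emph{IEEE
Transactions on Information Theory}, 61(7), 2015.

\bibitem{CE} D.~Cordero-Erausquin. On matrix-valued log-concavity and related
Pr\'ekopa and Brascamp--Lieb inequalities. \emph{Advances in Mathematics},
351, 2019.

\bibitem{DK} F.~Dai and E.~Kosov. Weighted empirical approximation of $L_p$
norms for $p\in(1,2)$. arXiv:2612.02223, 2026.

\bibitem{CHS} M.~de~Carli~Silva, N.~Harvey, and C.~Sato. Sparse sums of
positive semidefinite matrices. \emph{ACM Transactions on Algorithms}, 12(1),
2015.

\bibitem{DR} J.~Duchi and F.~Ruan. Solving (most) of a set of quadratic
equalities: composite optimization for robust phase retrieval.
\emph{Information and Inference}, 8(3), 2019. arXiv:1705.02356.

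\bibitem{EM} Y.~Eldar and S.~Mendelson. Phase retrieval: stability and
recovery guarantees. \emph{Applied and Computational Harmonic Analysis},
36(3), 2014.

\bibitem{FG} D.~Freeman and D.~Ghoreishi. Discretizing $L_p$ norms and frame
theory. arXiv:2109.14454, 2021.

\bibitem{Gross} D.~Gross. Recovering low-rank matrices from few coefficients
in any basis. \emph{IEEE Transactions on Information Theory}, 57(3), 2011.

\bibitem{GFL} S.~Guo, E.~X.~Fang, and J.~Lu. Vector balancing via directional
total variation. arXiv:2609.11189, 2026.

\bibitem{HL} G.~Huang and S.~Li. Low-rank matrix recovery via heavy-tailed
quadratic sampling. arXiv:2607.08671, 2026.

\bibitem{JSS} A.~Jadbabaie, A.~Saberi, and S.~Sra. Kadison--Singer partitions
and Bilu--Linial graph signings in polynomial time. arXiv:2609.23855, 2026.

\bibitem{KL} S.~R.~Karingula and S.~Lovett. An elementary proof of the
Koml\'os conjecture. arXiv:2609.20979, 2026.

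\bibitem{Kathuria} T.~Kathuria. A walk from free probability to matrix
discrepancy III: higher rank Kadison--Singer and spectrally thin trees.
arXiv:2609.21279, 2026.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{MSS} A.~Marcus, D.~Spielman, and N.~Srivastava. Interlacing families
II: mixed characteristic polynomials and the Kadison--Singer problem.
\emph{Annals of Mathematics}, 182(1), 2015.

\bibitem{Raufi} H.~Raufi. Log concavity for matrix-valued functions and a
matrix-valued Pr\'ekopa theorem. Preprint, 2013.

\bibitem{RR} V.~Reis and T.~Rothvoss. Linear-size $\ell_1$ sparsifiers.
arXiv:2606.28147, 2026.

\bibitem{Tropp} J.~Tropp. An introduction to matrix concentration
inequalities. \emph{Foundations and Trends in Machine Learning}, 8, 2015.

\end{thebibliography}

\end{document}
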